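# Solomonoff Induction Can Violate Nicod's Criterion at Every Step

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leike and Hutter showed that under Solomonoff induction some black ravens lower the belief in the hypothesis $H$ that all ravens are black. We ask whether *all* observations can do so while $H$ is true. For every universal machine we construct a limit computable infinite string without non-black ravens on which, from some point on, each observation strictly lowers the belief in $H$. The belief converges to a limit strictly between 0 and 1, although nearly every observation is a black raven and the string is predicted nearly perfectly. On the same string, the normalized prior also loses belief at all but finitely many black ravens and stays bounded away from 1.

## 1 Introduction

Instances never prove a general law, but we expect them to make it more credible. Solomonoff induction [12] makes this expectation precise. It is Bayesian inference with the prior $M$ that weights a string of observations by the probability that a universal machine prints it. Let $H$ be the hypothesis that all ravens are black. If the data come from a computable distribution under which $H$ holds, then the belief in $H$ tends to 1 almost surely [4, 7, 11].

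*Nicod's criterion*, the starting point of Hempel's paradox [6], asks for more. Each black raven should raise the belief in $H$, and so should each non-black non-raven, such as a green apple. Leike and Hutter [9] showed that Solomonoff induction does not comply. On every computable infinite string compatible with $H$, the belief under $M$ falls infinitely often. Under the normalized prior $M_{\rm norm}$ it falls only finitely often on such strings, but infinitely often on some incomputable string. These results single out particular steps, and on computable strings the remaining steps make up for the loss.

Must the loss be made up? Or is there a world in which $H$ is true and every observation speaks against it?

Earlier results on arbitrary strings concern the next observation. If a string obeys a computable pattern, the normalized probability that the next symbol breaks the pattern tends to zero [8]. Bauwens and Kuznetsov [2], adapting a game of Andreev and Kumok [1], showed that these probabilities need not be summable. The pattern then persists with probability zero if one conditions causally on the future symbols that it leaves free. That quantity is not the posterior belief in the pattern, and our Proposition 3 shows that the posterior of $H$ never approaches zero on compatible data.

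We show that such a world exists for every universal machine. After an initial segment, every observation in it disconfirms $H$ (Theorem 9). For a suitable machine the initial segment is empty (Corollary 10). Under $M_{\rm norm}$, every black raven after the initial segment still disconfirms $H$, and $H$ is not confirmed asymptotically (Theorem 11).

The proof uses two earlier ideas.

- From Andreev and Kumok [1] we take the scheme of improving a strategy in small increments by calling its predecessor in subtrees while keeping a reserve.
- From the construction of smart $K$-trivial sets [3; 5, Thm. 3.3] we take the device of abandoning a string once it has attracted too much a priori probability. That construction can be adapted to keep the belief in $H$ away from 1.

The second construction controls probabilities only up to constant factors. Here we must fix the sign of every change in belief, and these changes tend to zero.

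## 2 Preliminaries

Our notation follows [9]. For a finite alphabet $\mathcal X$, let $\mathcal X^\sharp:=\mathcal X^*\cup\mathcal X^\infty$. We write $x\sqsubseteq y$, and say that $y$ *extends* $x$, if $x$ is a prefix of $y$ (equality is allowed). Two strings are *incomparable* if neither extends the other. The set of extensions of $x$ in $\mathcal X^\sharp$ is $\Gamma_x$.

A *semimeasure* is a function $\nu:\mathcal X^*\to[0,1]$ with $\nu(x)\ge\sum_{e\in\mathcal X}\nu(xe)$. Hence $\nu(x)$ is at least the sum of $\nu$ over any set of pairwise incomparable extensions of $x$. If $\nu(\epsilon)=1$, we regard $\nu$ as a probability measure on $\mathcal X^\sharp$ with $\nu(\Gamma_x)=\nu(x)$.

*Solomonoff's prior* $M(x)$ is the probability that the output of a universal monotone machine on random input extends $x$. It is a lower semicomputable semimeasure with $M(\epsilon)=1$, and for every lower semicomputable semimeasure $\nu$ there is a $c>0$ with $M\ge c\nu$ [10, Sec. 4.5]. In particular $M>0$. Except in Corollary 10, we use no other property of $M$.

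Fix a computable nondecreasing sequence of rational-valued semimeasures $M_s\to M$ with $M_s(x)=0$ for $|x|\ge s$. We call $s$ the *stage*.

The *normalized prior* is the measure
$$M_{\rm norm}(x):=\kappa(x)M(x),\qquad \kappa(x):=\prod_{t=1}^{|x|}\frac{M(x_{<t})}{\sum_{e\in\mathcal X}M(x_{<t}e)}.$$
The factor $\kappa(x)$ does not decrease when $x$ is extended, and it does not depend on the last symbol of $x$.

## 3 Solomonoff and the Doubt about Ravens

**Setup.** We write $0$ for a black raven, $1$ for a non-black non-raven (a green apple), $2$ for a black non-raven, and $\bot$ for a non-black raven. Let $\mathcal Y:=\{0,1,2\}$, $\mathcal X:=\mathcal Y\cup\{\bot\}$, and $H:=\mathcal Y^\sharp$.

Throughout, $\xi$ stands for either $M$ or $M_{\rm norm}$. After the history $x\in\mathcal Y^*$, the *belief* is $\xi(H\mid x)$ and the *doubt* is $\xi(H^c\mid x)$. Splitting $H^c$ at the first $\bot$ gives
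$$M(H^c\mid x)=\frac{D(x)}{M(x)},\qquad D(x):=\sum_{y\in\mathcal Y^*:\ x\sqsubseteq y}M(y\bot).$$
Define $D_s$ in the same way from $M_s$, so that $D_s$ increases to $D$. Since $\kappa(y\bot)\ge\kappa(x)$ for $x\sqsubseteq y$,
$$M_{\rm norm}(H^c\mid x)\ge M(H^c\mid x).\tag{1}$$

**Disconfirmation.** An observation *disconfirms* $H$ if it strictly lowers the belief. Whether it does depends on the possibilities it rules out.

**Lemma 1 (Disconfirmation Criterion).** *Let $p\in\mathcal Y^*$, $e\in\mathcal Y$, and $F:=\Gamma_p\setminus\Gamma_{pe}$. If $\xi(H^c\mid F)$ is smaller than $\xi(H^c\mid p)$ or smaller than $\xi(H^c\mid pe)$, then observing $e$ after $p$ disconfirms $H$.*

*Proof.* The number $\xi(H^c\mid p)$ is a convex combination of $\xi(H^c\mid F)$ and $\xi(H^c\mid pe)$ with positive weights. ∎

Call $y\in\mathcal Y^*$ *$\lambda$-shielded* if $M(y110^j)\ge\lambda M(y\bot)$ for all $j$. The infinite strings $y110^\infty$ lie in $H$ and are distinct for distinct $y$.

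**Lemma 2 (Shields).** *If $y$ is $\lambda$-shielded, then $\xi(\{y110^\infty\})\ge\lambda\,\xi(y\bot)$.*

*Proof.* We have $\kappa(y110^j)\ge\kappa(y1)=\kappa(y\bot)$. Hence $\xi(y110^j)\ge\lambda\,\xi(y\bot)$ for both priors. Let $j\to\infty$. ∎

**Proposition 3 (The Belief Has a Floor).** *There is an $\varepsilon>0$ such that $\xi(H\mid x)\ge\varepsilon$ for all $x\in\mathcal Y^*$.*

*Proof.* Putting weight $M(y\bot)$ on $y110^\infty$ for each $y\in\mathcal Y^*$ defines a lower semicomputable semimeasure. By dominance there is a $\lambda>0$ such that every $y$ is $\lambda$-shielded. Summing Lemma 2 over the extensions $y$ of $x$ gives $\xi(H\cap\Gamma_x)\ge\lambda\,\xi(H^c\cap\Gamma_x)$. ∎

## 4 Disconfirming H at Every Step

Without universality the effect is easy to obtain.

**Example 4 (A Pessimistic Prior).** For $n\ge0$, give $0^n\bot^\infty$ the weight $2^{-n}$ and $0^n1^\infty$ the weight $2^{-n}+4^{-n}$, and normalize. After $t$ black ravens the odds on $H$ are $1+\frac23 2^{-t}$, which decrease at every step. Mixing in any positive multiple of $M$ destroys the example, because $M(\{0^\infty\})>0$ drives the belief to 1. ◊

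Our string must therefore evade $M$, and we build it while watching the approximations $M_s$.

### 4.1 Setup

Fix $w\in\mathcal Y^*$ and a computable nondecreasing unbounded function $f:\mathbb N\to\mathbb N$.

For each $k\ge1$ we describe an algorithm that starts with mass $4^{-k}$ on the string $w$ and moves rational amounts of mass from strings to their extensions. It keeps a stage counter $s$, initially 1. The instruction *wait* increases $s$ by one, and then further until, for every $x$, $M_s(x)$ is at least the mass lying on extensions of $x$.

The mass on extensions of $x$ never decreases. Call its limit $\nu_k(x)$. Then $\sum_k2^k\nu_k$ is a lower semicomputable semimeasure, so $M\ge2\nu_k$ for all large $k$. We fix such a $k$, and then every wait ends.

For $n\geq 0$ define
$$Q:=3\cdot4^k,\qquad L:=3Q+1,\qquad \gamma_n:=2^{-n-1},$$
$$G_n:=Q\cdot3^{2L/\gamma_n},\qquad N_n:=G_nG_{n+1},\qquad \delta:=\frac1{6LG_0}.$$
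Let $\ell_n$ be least with $f(\ell_n)\ge\log_2(N_0\cdots N_n)$.

The algorithm is the call $\mathrm{Spend}(Q,w,4^{-k})$ of a recursive procedure $\mathrm{Spend}(q,x,b)$. Here $q\in\{0,\delta,2\delta,\dots,Q\}$, and $b>0$ is an amount of mass lying on $x\in\mathcal Y^*$. A call moves only its own mass and will meet the following specification.

> **(S)** If $\mathrm{Spend}(q,x,b)$ returns, then all its mass lies on strings $y\bot$ with $x\sqsubseteq y\in\mathcal Y^*$, and at that stage
> $$D_s(x)\ge b\qquad\text{and}\qquad M_s(x)+D_s(x)\ge qb.$$

Since $Q4^{-k}=3$ and $M_s+D_s\le2$, the top call cannot return. We will read off our string from a call that runs forever.

### 4.2 The Procedure

$\mathrm{Spend}(0,x,b)$ moves its mass to $x\bot$, waits, and returns. This meets (S).

$\mathrm{Spend}(q+\delta,x,b)$ consists of a *search* followed by a *clean-up*. The part of its mass still on $x$ is the *reserve*, and all new mass used in the search comes from there. Put
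$$\theta_0:=\frac b{3G_0},\qquad\theta_{n+1}:=\frac{\theta_n}{G_{n+1}},\qquad\text{so that}\quad 2L\delta b=\theta_0.$$

**Trials.** The search grows a tree of strings called *trials*, which are guesses at prefixes of the desired string. A trial $a$ has a *target* $r(a)\in(0,L]$ and is abandoned if its doubt appears to have dropped to $1/r(a)$.

The root is $a_0:=x0$, of level 0 and with target $L$. A trial $a$ of level $n$ that is opened at stage $s$ has the following pairwise incomparable extensions.

| Role | String |
|---|---|
| $i$-th child, of level $n+1$ ($1\le i\le N_n$) | $a\,0^{\ell_n+N_n-i}\,1$ |
| ballast site | $a\,0^{\ell_n+N_n}\,1$ |
| seed $v(a)$ | $a\,0^{\ell_n+N_n+s}\,10$ |

Later children branch off earlier. So if $p1$ is the newest child of $a$, then the seed, the ballast site, and all older children extend $p0$. The terms "child", "seed" and "ballast site" always refer to trials of the present search that have already been opened. All seeds and ballast sites are pairwise incomparable.

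To *open* $a$, move mass $\theta_n$ to $v(a)$ and call $\mathrm{Spend}(q,v(a),\theta_n)$. When this call returns, record the *credit*
$$\sigma(a):=\min\{D_s(v(a)),\,Q\theta_n\}.$$
Until then we count $\sigma(a)$ as $\theta_n$. If (S) holds for $q$, then from the return on
$$\theta_n\le\sigma(a)\le Q\theta_n,\qquad M_s(v(a))+\sigma(a)\ge q\theta_n.\tag{2}$$

A trial stays *open* until it is *closed*, which is permanent. The open trials form a chain. We track three numbers for each trial $a$:

- $u(a)$ is the sum of the credits of $a$ and its descendants.
- $d(a)$ equals $D_s(a)$ while $a$ is open, and is frozen when $a$ is closed.
- $h(a):=d(a)-u(a)$ is the *surplus*.

If $a$ has level $n$ and children $c_1,c_2,\dots$, put
$$u_i:=\sigma(a)+\sum_{j\le i}u(c_j),\qquad \bar r_i:=\frac1{u_i}\sum_{j\le i}r(c_j)\,u(c_j).$$
Suppose $a$ is open and has exactly $i\ge0$ children, all closed. If $\bar r_i+\gamma_n\ge r(a)$, we call $a$ *exhausted*. Otherwise its next child, if opened, gets the target
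$$r(c_{i+1}):=\bar r_i+\gamma_n<r(a).\tag{3}$$

**Search.** Open $a_0$ and repeat the following round.

1. If $h(a_0)\ge\delta b$, end the search.
2. Consider each $y\in\mathcal Y^*$ that extends $a_0$, extends no seed, and has $M_s(y\bot)>0$. Keep a separate pile of mass for $y$, its *shield*. Raise this pile to $L\,M_s(y\bot)$ and move it to $y110^s$.
3. Consider each open trial $a$, with closed children $c_1,\dots,c_i$. Keep a pile on its ballast site, its *ballast*. If $a$ has an open child $p1$, let $r^*:=r(p1)$ and $W:=D_s(p)-D_s(p1)$. If $a$ is exhausted, let $r^*:=r(a)$ and $W:=D_s(a)$. In either case, if the ballast is smaller than
$$r^*W-\sum_{j\le i}r(c_j)\,d(c_j),\tag{4}$$
raise it to this value.
4. Call an open trial $a$ *ripe* if it is exhausted or $M_s(a)\ge r(a)D_s(a)$. If there is a ripe trial, close the shortest one together with its open descendants. Otherwise open the next child of the longest open trial.
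5. Wait. If $a_0$ is closed, end the search.

The shields will make black ravens disconfirm $H$, and the ballast will do the same for green apples.

A string $y$ that receives a shield at stage $s$ has $|y|<s$, so it extends no later seed either. Its shield never lies on an extension of a seed, because seeds end in $010$ while $y1$ and the strings $y110^j$ ($j\ge0$) do not.

**Clean-up.** Choose a length greater than $s$, than the lengths of all seeds, and than the lengths of all strings carrying mass. Move the reserve, each shield, and each ballast to this length by appending 1s. For each string $z$ that thereby receives mass $b_z>0$, call $\mathrm{Spend}(q,z,b_z)$. Then wait and return.

None of the moved piles lay on an extension of a seed, and seeds end in 0. Hence the seeds and the strings $z$ are pairwise incomparable.

### 4.3 Bounds on the Procedure

We prove the next three lemmas together by induction on the first argument of Spend. Thus we consider a call $\mathrm{Spend}(q+\delta,x,b)$ and assume (S) for $q$, which gives (2). Lemmas 5 and 6 show in particular that the search never runs out of children or mass.

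**Lemma 5 (Bounds on Trials).** *Let $a$ be a trial of level $n$.*

*(i) At all times $u(a)\le G_n\theta_n$, and $a$ has fewer than $N_n$ children.*

*(ii) If $a$ is ripe when it is closed, then $M_s(a)\ge r(a)d(a)$ from the end of that round on. This applies to the closed root and to every closed child of an open trial.*

*Proof.* (i) We use induction on the height of the finite tree below $a$. Let $c_1,\dots,c_i$ be the children of $a$. Then $u(c_j)\le G_{n+1}\theta_{n+1}=\theta_n\le u_{j-1}$. By (3),
$$\bar r_j-\bar r_{j-1}=\gamma_n\frac{u(c_j)}{u_j}\ge\frac{\gamma_n}2\,\frac{u(c_j)}{u_{j-1}}\ge\frac{\gamma_n}2\ln\frac{u_j}{u_{j-1}}.$$
We have $\bar r_0=0$ and $\bar r_i\le L$, so summing over $j$ gives
$$u(a)=u_i\le\sigma(a)\exp(2L/\gamma_n)\le G_n\theta_n.$$
Each child contributes at least $\theta_{n+1}$ to $u(a)$, and $\sigma(a)>0$. Hence $i<G_n\theta_n/\theta_{n+1}=N_n$.

(ii) The claim is immediate unless $a$ is exhausted. In that case its children were closed in earlier rounds while $a$ stayed open, so they were ripe. By induction on the round, $M_s(c_j)\ge r(c_j)d(c_j)$. After the wait, $M_s$ at the ballast site is at least (4). These strings are incomparable extensions of $a$, and adding the bounds gives $M_s(a)\ge r(a)d(a)$. ∎

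The next bound is the central one, because its factor 3 does not depend on $L$.

**Lemma 6 (The Reserve Suffices).** *The mass $b'$ that the search has taken from the reserve satisfies $b'\le3u(a_0)\le b$ at all times.*

*Proof.* The second inequality follows from Lemma 5 (i). Opening a trial of level $n$ adds $\theta_n$ to $b'$ and at least $\theta_n$ to $u(a_0)$. So it suffices to prove the first inequality after steps 2 and 3 of a round. At that point $h(a_0)<\delta b$.

The seed and the children of a trial $a$ are incomparable, and no child is closed later than $a$. Hence $d(a)\ge\sigma(a)+\sum_jd(c_j)$. By induction from the leaves,
$$h(a)\ge\sum_jh(c_j)\ge0.\tag{5}$$

*Seeds.* By (2), they have received at most $u(a_0)$ in total.

*Shields.* Their total mass is at most $L\big(D_s(a_0)-\sum_aD_s(v(a))\big)\le Lh(a_0)$.

*Ballast.* We claim that the ballast of a trial $a$ of level $n$ is at most
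$$\gamma_nu(a)+r(a)h(a)-\sum_jr(c_j)h(c_j),\tag{6}$$
where $j$ ranges over all its children. This number is nonnegative by (3) and (5).

If the ballast is positive, it equals the value (4) from the last time it was raised. Take $i$, $r^*$ and $W$ from that time. In both cases of step 3,
$$r^*\le\bar r_i+\gamma_n\qquad\text{and}\qquad r^*\le r(a).$$
The number $W$ is a sum of terms $M_s(y\bot)$ in which $y$ extends $a$ but extends no child $c_j$ with $j>i$. In the first case this holds because $c_{i+1}=p1$ and later children are incomparable with $p$. In the second case $a$ is closed in the same round and gets no further children.

Since $M_s$ only grows, it follows that $W+\sum_{j>i}d(c_j)\le d(a)$. Equivalently,
$$W\le u_i+h',\qquad h':=h(a)-\sum_{j>i}h(c_j)\ge0.$$
Substituting this and $d(c_j)=u(c_j)+h(c_j)$ into (4) bounds the ballast by
$$(\bar r_i+\gamma_n)u_i+r(a)h'-\bar r_iu_i-\sum_{j\le i}r(c_j)h(c_j).$$
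This is at most (6), because $u_i\le u(a)$ and $r(c_j)\le r(a)$.

Now sum (6) over all trials. The surplus terms telescope to $Lh(a_0)$. On each level the values $u(a)$ add up to at most $u(a_0)$, and $\sum_n\gamma_n=1$. So the total ballast is at most $u(a_0)+Lh(a_0)$.

Altogether,
$$b'\le2u(a_0)+2Lh(a_0)<2u(a_0)+\theta_0\le3u(a_0).\qquad∎$$

**Lemma 7 (The Specification Is Met).** *$\mathrm{Spend}(q+\delta,x,b)$ satisfies (S).*

*Proof.* Suppose the call returns at stage $s$. All its mass has passed through calls with first argument $q$. So it lies on strings $y\bot$ as required, and the final wait gives $D_s(x)\ge b$. For the remaining inequality we distinguish how the search ended.

*The search ended in step 1, at stage $s'$.* Then $D_{s'}(x)\ge\sum_a\sigma(a)+\delta b$. The clean-up strings $z$ are longer than $s'$, so their extensions contribute nothing to $D_{s'}(x)$. Therefore
$$D_s(x)\ge\sum_a\sigma(a)+\delta b+\sum_zD_s(z).$$
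By incomparability,
$$M_s(x)\ge\sum_aM_s(v(a))+\sum_zM_s(z).$$
The masses given to the seeds and to the strings $z$ add up to $b$. Adding the two inequalities and applying (2) and (S) gives $M_s(x)+D_s(x)\ge qb+\delta b$.

*The search ended in step 5.* By Lemma 5 (ii), (5), and Lemma 6,
$$M_s(x0)\ge Ld(a_0)\ge(3Q+1)\,u(a_0)\ge qb'+\theta_0\ge qb'+\delta b.$$
If $b'=b$ we are done. Otherwise the reserve $b-b'$ went to a string $z$ extending $x1$, and $M_s(z)+D_s(z)\ge q(b-b')$. Since $z$ and $x0$ are incomparable, the two bounds add. ∎

### 4.4 Unnormalized Solomonoff Prior

By (S), the top call never returns. Among the calls that never return, fix one whose first argument is least. This argument is not 0, and all the subcalls of this call return. Its clean-up would therefore terminate, so its search has infinitely many rounds. From now on we refer to this search.

The root $a_0$ is never closed. Moreover, a trial $a$ that is never closed has a child that is never closed. Otherwise, by Lemma 5 (i), there would be a round after its last child was closed. In that round $a$ would be the longest open trial and no trial would be ripe, so step 4 would open another child.

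We obtain trials $a_0\sqsubseteq a_1\sqsubseteq\cdots$ that are never closed, where $a_{n+1}$ is the last child of $a_n$. Let $\omega$ be their limit. It extends $w$ and contains only 0s and 1s after $a_0$.

**Lemma 8 (Bounds on the Doubt).** *For every $n$ we have $M(H^c\mid a_n)\ge1/r(a_n)$. Further, let $a_0\sqsubseteq p$ and $pe\sqsubseteq\omega$, and put $F:=\Gamma_p\setminus\Gamma_{pe}$.*

*(i) If $e=1$, then $p1=a_{n+1}$ for some $n$, and $M(H^c\mid F)<1/r(a_{n+1})$.*

*(ii) If $e=0$, then $\xi(H^c\mid F)\le1/(L+1)$ for both priors.*

*Proof.* The trial $a_n$ is never ripe. So $M_s(a_n)<r(a_n)D_s(a_n)$ at infinitely many stages, and the first claim follows in the limit.

(i) Every 1 after $a_0$ is the last symbol of some $a_{n+1}$. Let $r:=r(a_{n+1})$. The ballast site and the closed children of $a_n$ are incomparable extensions of $p0$. By step 3 and Lemma 5 (ii),
$$M(p0)\ge r\,\big(D_s(p)-D_s(p1)\big)$$
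for infinitely many $s$. Since $M(p\bot)>0$, we get
$$M(F)\ge M(p0)+M(p\bot)>r\,\big(D(p)-D(p1)\big)=r\,M(F\cap H^c).$$

(ii) For some $n$ we have $p=a_n0^j$ and $a_{n+1}=a_n0^{j'}1$ with $j<j'$. A seed comparable with $a_n$ belongs to $a_n$ or to one of its descendants. Since $a_{n+1}$ is the last child, such a seed extends $a_n0^{j'}$ and hence $p0$.

So no string $y\in F\cap\mathcal Y^*$ extends a seed. Step 2 therefore treats $y$ in all sufficiently late rounds, which makes $y$ $L$-shielded. The set $F\cap H^c$ is the disjoint union of the sets $\Gamma_{y\bot}$ over these $y$, and the strings $y110^\infty$ are distinct elements of $F\cap H$. Lemma 2 gives $\xi(F\cap H)\ge L\,\xi(F\cap H^c)$. ∎

**Theorem 9 (Every Observation Disconfirms $H$).** *Let $M$ be any Solomonoff prior, let $w\in\mathcal Y^*$, and let $f:\mathbb N\to\mathbb N$ be computable, nondecreasing and unbounded. There are a limit computable infinite string $\omega\in H$ extending $w$ and a time $t_0$ such that the following hold for all $t>t_0$.*

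*(i) $M(H\mid\omega_{1:t})<M(H\mid\omega_{<t})$.*

*(ii) At most $f(t)$ of the symbols $\omega_{t_0+1},\dots,\omega_t$ are green apples, and the others are black ravens.*

*(iii) The cumulative prediction loss $-\log_2M(\omega_{1:t})$ is at most $f(t)+O(1)$.*

*The belief $M(H\mid\omega_{1:t})$ converges to a limit in $(0,1)$.*

*Proof.* Take $\omega$ as above and $t_0:=|a_0|$. The open trial of level $n$ in our search is eventually $a_n$, so $\omega$ is limit computable.

(i) We move along $\omega$ and show inductively that the doubt is at least $1/L$ and strictly increases. At $a_0$ it is at least $1/L$ by Lemma 8. Suppose $M(H^c\mid p)\ge1/L$ and $pe\sqsubseteq\omega$.

- If $e=1$, Lemma 8 gives $M(H^c\mid F)<1/r(p1)\le M(H^c\mid p1)$.
- If $e=0$, it gives $M(H^c\mid F)<1/L\le M(H^c\mid p)$.

In both cases Lemma 1 shows that $e$ disconfirms $H$. The beliefs are thus decreasing, and their limit is positive by Proposition 3.

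(ii), (iii) Let $\mu$ be the computable measure that outputs $a_0$ and then, for $n=0,1,\dots$, the block $0^{\ell_n+N_n-i}1$, with $i$ drawn independently and uniformly from $\{1,\dots,N_n\}$.

Given $t$, let $n$ be least with $\omega_{1:t}\sqsubseteq a_n0^{\ell_n}$. Then $\omega_{1:t}$ contains at most $n$ green apples after time $t_0$, and $\mu(\omega_{1:t})\ge1/(N_0\cdots N_{n-1})$. If $n\ge1$, then $t>\ell_{n-1}$, so
$$n\le\log_2(N_0\cdots N_{n-1})\le f(t).$$
For $n=0$ this is trivial. Both claims follow, the second because $M$ dominates $\mu$. ∎

We cannot have $t_0=0$ for every machine. If the machine starts with $\bot$ with probability close enough to 1, then every other first symbol confirms $H$. For a suitable machine, however, no observation is exceptional.

**Corollary 10 (Disconfirmation from the Start).** *There are a Solomonoff prior $M'$ and an infinite string of black ravens and green apples on which every observation, including the first, disconfirms $H$.*

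*Proof.* Let $U$ be the machine defining $M$, and take $\omega$ and $t_0$ from Theorem 9. Let $U'$ simulate $U$, stay silent unless the output of $U$ begins with $\omega_{1:t_0}$, and in that case print the rest of this output. Then $U'$ is universal, because $U$ can simulate any machine after printing $\omega_{1:t_0}$.

The prior of $U'$ satisfies $M'(x)=M(\omega_{1:t_0}x)$ for $x\ne\epsilon$. Its initial doubt is $D(\omega_{1:t_0})\le M(H^c\mid\omega_{1:t_0})$. Hence $\omega_{t_0+1}\omega_{t_0+2}\cdots$ has the stated property. ∎

### 4.5 Normalized Solomonoff Prior

On computable strings, normalization restores Nicod's criterion after finitely many steps [9]. On $\omega$ it does not.

**Theorem 11 (Every Black Raven Disconfirms $H$ for $M_{\rm norm}$).** *For the string $\omega$ constructed for Theorem 9, every $t>t_0$ at which $\omega_t$ is a black raven satisfies*
$$M_{\rm norm}(H\mid\omega_{1:t})<M_{\rm norm}(H\mid\omega_{<t}).$$
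*Moreover, $M_{\rm norm}(H\mid\omega_{1:t})$ is bounded away from 0 and from 1.*

*Proof.* By (1) and the proof of Theorem 9, $M_{\rm norm}(H^c\mid p)\ge1/L$ whenever $a_0\sqsubseteq p\sqsubseteq\omega$. The first claim now follows from Lemma 8 (ii) and Lemma 1. The second follows from the same inequality and Proposition 3, since the doubt is positive at the finitely many earlier steps. ∎

## 5 Discussion

Theorem 9 separates prediction from confirmation. The total loss on $\omega$ stays below a prescribed computable function that may grow as slowly as we like. Yet every further observation makes the predictor more convinced that a non-black raven will eventually appear.

The result is close to the limits set by known facts. On computable strings in $H$ the belief tends to 1, so "limit computable" cannot be improved to "computable". For the same reason infinitely many non-ravens are needed. One kind of non-raven suffices, since the proof is unchanged if the symbol 2 is removed from the alphabet. By Proposition 3, the limiting belief cannot be pushed to 0. Strings like $\omega$ also have probability zero in every computable environment in which $H$ holds, so the usual convergence guarantee is unaffected.

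Two questions remain open. Theorem 11 says nothing about the rare steps at which a green apple is observed, and we do not know whether the normalized belief can fall at all late steps for every machine. We also do not know whether some infinite string makes the unnormalized belief *rise* at all late steps. By [9], such a string would be incomputable.

## References

1. M. Andreev and A. Kumok. The sum $2^{KM(x)-K(x)}$ over all prefixes $x$ of some binary sequence can be infinite. arXiv:1401.1467, 2014.
2. B. Bauwens and G. Kuznetsov. Solomonoff induction of selected bits and online classification. arXiv:2610.18632, 2026.
3. L. Bienvenu, N. Greenberg, A. Kučera, A. Nies, and D. Turetsky. Coherent randomness tests and computing the $K$-trivial sets. *Journal of the European Mathematical Society* 18, 2016.
4. D. Blackwell and L. Dubins. Merging of opinions with increasing information. *Annals of Mathematical Statistics* 33, 1962.
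5. N. Greenberg, J. S. Miller, A. Nies, and D. Turetsky. Martin-Löf reducibility and cost functions. arXiv:1707.00258, 2017.
6. C. G. Hempel. Studies in the logic of confirmation. *Mind* 54, 1945.
7. M. Hutter. On universal prediction and Bayesian confirmation. *Theoretical Computer Science* 384, 2007.
8. T. Lattimore, M. Hutter, and V. Gavane. Universal prediction of selected bits. *Algorithmic Learning Theory*, 2011.
9. J. Leike and M. Hutter. Solomonoff induction violates Nicod's criterion. *Algorithmic Learning Theory*, 2015. arXiv:1507.04121.
10. M. Li and P. Vitányi. *An Introduction to Kolmogorov Complexity and Its Applications*. Springer, 3rd edition, 2008.
11. S. Rathmanner and M. Hutter. A philosophical treatise of universal induction. *Entropy* 13, 2011.
12. R. Solomonoff. A formal theory of inductive inference, Parts 1 and 2. *Information and Control* 7, 1964.

## List of Notation

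| Symbol | Meaning |
|---|---|
| $0,1,2,\bot$ | black raven, green apple, black non-raven, non-black raven |
| $H$ | the finite and infinite strings over $\mathcal Y=\{0,1,2\}$ |
| $\xi$ | either $M$ or $M_{\rm norm}$ |
| $D(x)$ | $M(\Gamma_x\cap H^c)$ |
| $t$, $s$ | time step of an observation, stage of the construction |
| $r(a)$, $v(a)$, $\sigma(a)$ | target, seed, and credit of the trial $a$ |
| $u(a)$, $d(a)$, $h(a)$ | total credit, recorded value of $D_s(a)$, and surplus |
| $\theta_n$ | mass given to a seed of level $n$ |
| $\omega$ | the constructed infinite string |
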